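# A Sharp Subgraph Counting Theorem for Message Passing on Unordered Walk States

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph networks become affordable when they keep only nearby tuples and forget their order. L2GNN (Bai et al., 2026) does both, and is known to count 4-cliques and hence to separate some graphs that 3-WL cannot. However, this leaves open how much of the counting power of 4-WL survives. We answer this question for all connected patterns with three to seven nodes: the unmodified default model counts exactly the patterns that 4-WL counts, with the single exception of the 7-cycle. It needs constantly many layers and, at bounded degree, linearly many messages. A second closure step removes the exception. Seven is optimal, since no number of closure steps suffices to count the eight-node cube, which 4-WL counts. We also show that unordered triplets are strictly weaker than ordered ones, even with global aggregation.

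## 1 Introduction

Subgraph counting is a standard way to measure what a Graph Neural Network (GNN) can express. For the Weisfeiler–Lehman (WL) hierarchy, the countable patterns are known exactly [1, 12]. However, already 4-WL in its folklore form stores $n^3$ ordered triplets and processes $n^4$ replacements per round.

To reduce this cost, Bai et al. [2] introduced L2GNN, which runs a folklore-style update on a sparse set of unordered triplets. Their main result (Proposition 5.5) is that it determines the number of $K_4$ subgraphs, and so is not bounded by 3-WL. A clique is an easy case for such a model, because it is local and fully symmetric. For an asymmetric pattern, the model may know what is attached to a triplet without knowing at which of its nodes. This raises two questions: *(i) which counts of 4-WL survive localization and symmetrization together? (ii) at what pattern size does a larger domain stop helping?*

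We answer both without changing the architecture. **Our contributions** are as follows.

- **An exact classification up to seven nodes.** Default L2GNN counts a connected pattern with three to seven nodes if and only if 4-WL counts it and it is not $C_7$. With two closure steps, there is no exception.
- **Counting rules for unordered states.** We recover the missing positional information by changing one pair of nodes, which breaks the symmetry, and then solving a small linear system.
- **Matching limitations.** The agreement with 4-WL fails at eight nodes for every closure depth. With edge labels it fails at seven nodes, even for the global unordered test.

## 2 Preliminary concepts

### 2.1 The basic notation

Graphs are finite, simple and undirected, and are unlabeled unless stated otherwise. We write $u\sim v$ for adjacency, $A(u,v)$ for its indicator, and $\mathcal N(X)$ for the union of the neighborhoods of the nodes in $X$. Two distinct nodes are *close* if their distance is at most two.

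The number of common neighbors of $x_1,\dots,x_j$ is $\mu(x_1,\dots,x_j)$. For a node function $\nu$, the sum of $\nu$ over these neighbors is $\mu_\nu(x_1,\dots,x_j)$. We abbreviate the multiset $\{\!\{u,u,v\}\!\}$, with $u\neq v$, by $[u,v]$.

**Patterns.** Let $\hom(F,G)$ count homomorphisms from $F$ to $G$, and let $\mathrm{sub}(F,G)$ count copies of $F$ in $G$, not necessarily induced. An *image* of $F$ is a simple graph obtained by repeatedly identifying nonadjacent nodes. The function $\mathrm{sub}(F,\cdot)$ is a linear combination, with nonzero coefficients, of $\hom(F',\cdot)$ over all images $F'$, including $F$ [6]. A model *counts* $F$ if graphs that it does not separate have equally many copies of $F$.

### 2.2 The Weisfeiler–Lehman test

As in [2], 4-WL is the test equivalent to the folklore test 3-FWL. The latter recolors each ordered triplet by the multiset, over all nodes $s$, of the ordered lists of colors of its three replacements by $s$. We use the following results.

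- 4-WL counts $F$ if and only if every image of $F$ has treewidth at most three [12, Theorem 1.3].
- A graph with $n\ge4$ nodes and treewidth at most three has a tree decomposition with $n-3$ bags of size four, in which adjacent bags share three nodes [3]. Such a decomposition is called *smooth*.

## 3 Related work

**Sparse GNNs with counting guarantees.** I²-GNN [8] counts cycles up to length six. N²-FWL [7] is proved to count these cycles, 4-paths and all connected four-node graphlets. The model 2-DRFWL(2) [17] counts cycles up to length six with $O(n\Delta^4)$ messages per layer at maximum degree $\Delta$, but counts neither $C_7$ nor $K_4$. These positive results hold at node level. Ours are at graph level, and cover everything that 4-WL counts among connected patterns with three to seven nodes, except $C_7$, with $O(n\Delta^4)$ messages per layer. GSN [4] and recursive neighborhood pooling [14] can count any prescribed pattern, but the preprocessing or recursion is adapted to that pattern.

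**Ordered and unordered higher-order tests.** Zhang et al. [15] characterize several ordered local models by homomorphism counts. Their order-three models keep all $n^3$ ordered triplets, so their lower bounds on expressiveness do not transfer to L2GNN. Zhao et al. [16] introduced a multiset version of $k$-WL and conjectured that it loses no power. For pairs, symmetrized refinement is studied through Jordan schemes [11]. Our use of inclusion–exclusion to break symmetry is inspired by the edge-reconstruction arguments of Lovász [9] and Müller [10]. Our cube example uses the Cai–Fürer–Immerman construction [5] and Roberson's way of counting homomorphisms into it [13].

## 4 Method

### 4.1 The lifted domain and the refinement

We recall the model of [2]. States are multisets of three nodes, and a state is *proper* if its nodes are distinct. The seed domain $\mathcal T^0$ consists of the connected triples. A closure step gives

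$$\mathcal T^{d+1}=\mathcal T^d\cup\{X-x+s: X\in\mathcal T^d,\ x\in X,\ s\in\mathcal N(X)\}.$$

At closure depth $d$, a candidate $s\in\mathcal N(X)$ is *complete* if all three replacements $X-x+s$ lie in $\mathcal T^d$. Its *bundle* is the multiset of their colors. The update is

$$c^{(t+1)}(X)=\mathrm{HASH}\Big(c^{(t)}(X),\ \{\!\{\ \{\!\{c^{(t)}(X-x+s):x\in X\}\!\}: s\text{ complete}\ \}\!\}\Big),$$

and the readout is the histogram of colors. The initial color records the multiset of node labels and the isomorphism type of the graph induced on the support. This is L2GNN under the injectivity assumptions of [2, Propositions 5.2 and 5.5]. As in [2], a candidate may belong to $X$.

**Remark 4.1 (The default domain).** The default depth is $d=1$, and "state" refers to this depth unless we say otherwise. A triple $\{u,v,w\}$ with $u\sim v$ is a state exactly when $w$ is close to $u$ or $v$. An independent triple is a state exactly when it has a common neighbor. The remaining states are the $[u,v]$ with $u,v$ close.

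Components with fewer than three nodes contain no state and no connected pattern with at least three nodes. We delete them from the input.

### 4.2 The visible functions and profiles

A function of states is *visible* if it is a function of $c^{(t)}$, with the same $t$ and the same function for all graphs. We extend it by zero to non-states. A pair function $f(u,v)$, $u\ne v$, is visible if it vanishes on pairs that are not close and $[u,v]\mapsto f(u,v)$ is visible. A node function $\nu$ is visible if $[u,v]\mapsto\nu(u)$ is visible. A graph parameter is *determined* if it is a function of the histogram at a fixed round.

Fix finitely many visible node functions and *symmetric* visible pair functions, including $A$. The *profile* of a tuple of distinct nodes is the complete graph on its positions, labeled by the values of these functions.

**Lemma 4.2 (What a color reveals).**

1. If $f(u,v)$ is visible, so is $f(v,u)$.
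2. On a proper state containing an edge, the values of finitely many visible pair functions on its six ordered pairs are visible, up to reordering its nodes.
3. The profile of every proper state is visible, up to reordering.
4. Let $u,v$ be close and $s\notin\{u,v\}$. If $s\sim u$ or $s\sim v\sim u$, then $s$ is a complete candidate of $[u,v]$. Its bundle and the color of $[u,v]$ reveal the color of $\{u,v,s\}$ and the profile of the *ordered* triple $(u,v,s)$.
5. For visible $f$ and $\nu$, the function $\sum_{s\sim u}f(u,s)$ is visible, as is $\mu_\nu$ with one, two or three arguments. The sums $\sum_{u\neq v}f(u,v)$ and $\sum_u\nu(u)$ are determined.

### 4.3 The counting rule on four nodes

A base state and a bundle describe the four triples, or *faces*, of a four-node set, but not how they fit together. The next lemma describes the resulting ambiguity. For a pair $e$ in a profile, let $\lambda(e)$ be its label together with the multiset of labels of its ends.

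**Lemma 4.3 (Reconstruction from faces).** Let $P,P'$ be profiles on $\{1,2,3,4\}$ with $P-i\cong P'-i$ for every $i$.

1. The node labels agree, and $\lambda'$ arises from $\lambda$ by permuting the labels of perfect matchings on which $\lambda$ is constant.
2. For each $i$, some isomorphism $P\to P'$ fixes $i$.
3. If $\lambda(12)=\lambda'(12)$, then the identity or the transposition $(1\,2)$ is an isomorphism.

Call a set of four nodes *admissible* if it contains an edge and all its faces are states.

**Lemma 4.4 (Quadruple rule).** Let $\Psi$ be a function of the profile of $(x_1,x_2,x_3,x_4)$, and let $h,h'$ be visible state functions. The sum of each of the following over ordered admissible quadruples is determined:

- (a) $\Psi\cdot h(x_1x_2x_3)\,h(x_1x_2x_4)\,h(x_1x_3x_4)$;
- (b) $\Psi\cdot h(x_1x_2x_3)$;
- (c) $\Psi\cdot h(x_1x_2x_3)\,h'(x_1x_2x_4)$, provided that $\Psi$ vanishes on quadruples with fewer than two edges, and $h,h'$ vanish on triples without a common neighbor.

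## 5 Theoretical properties

### 5.1 The counting power of L2GNN

All proofs are in Appendix A. A *weighted pattern* carries a visible node function $\nu_i$ at each node $i$, and a homomorphism $\varphi$ is counted with weight $\prod_i\nu_i(\varphi(i))$.

**Proposition 5.1 (Six nodes, with weights).** If $F$ is a connected weighted pattern with at most six nodes and treewidth at most three, then $\hom(F,\cdot)$ is determined. The input may have node labels.

**Proposition 5.2 (Seven nodes).** If $F\not\cong C_7$ is a connected unweighted pattern with seven nodes and treewidth at most three, then $\hom(F,\cdot)$ is determined.

**Theorem 5.3 (Default L2GNN matches 4-WL up to seven nodes, except on $C_7$).** Let $F$ be a connected graph with three to seven nodes. The following are equivalent.

1. Default L2GNN counts $F$.
2. 4-WL counts $F$, and $F\not\cong C_7$.

If these conditions hold and $F$ has at most six nodes, default L2GNN also counts every node-labeled version of $F$.

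Taking $F=K_4$ recovers the separation result of [2]. The theorem covers, for instance, every connected five-node pattern other than $K_5$. Since 3-WL counts $C_7$ [1], it also shows that default L2GNN and 3-WL are incomparable.

**Proposition 5.4 (Two closure steps remove the exception).** At depth two, L2GNN counts a connected pattern with three to seven nodes if and only if 4-WL does.

**Proposition 5.5 (Seven is optimal).** 4-WL counts the eight-node cube. L2GNN does not count it at any depth $d\ge1$.

The *global unordered test* uses the update of Section 4.1 with all multisets of size three as states and all nodes as candidates. Its initial color is the full labeled isomorphism type.

**Proposition 5.6 (Order matters in general).** The global unordered test is strictly weaker than 4-WL. Moreover, an edge-labeled connected pattern with seven nodes is counted by 4-WL but not by this test.

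Thus Theorem 5.3 does not come from a general equivalence of ordered and unordered updates.

**Proposition 5.7 (Larger patterns).** Default L2GNN counts every connected $F$ that has a vertex cover which is a proper state of $F$. For all but finitely many patterns of minimum degree at least three, it counts the pattern if and only if 4-WL does.

### 5.2 The complexity

The number of layers needed for Theorem 5.3 and Proposition 5.4 is independent of the input. The default domain has $O(n\Delta^3)$ states with $O(\Delta)$ candidates each. Theorem 5.3 therefore uses $O(n\Delta^4)$ messages in total, and Proposition 5.4 uses $O(n\Delta^5)$. One round of 3-FWL uses $\Theta(n^4)$.

## 6 Conclusion

We classified the connected patterns with three to seven nodes that default L2GNN counts. In this range, localization and symmetrization together lose exactly one pattern relative to 4-WL, and a second closure step restores it. The cube shows that the range cannot be extended.

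## A Additional material

A color at round $t+1$ reveals the color and the bundles at round $t$. The visibility arguments below unfold this a bounded number of times, so we omit round indices.

### A.1 Proof of Lemma 4.2

For a proper state $\{x,y,z\}$, the bundle of the candidate $x$ consists of the colors of the state itself, $[x,y]$ and $[x,z]$. Such *internal* bundles are recognized by their non-proper states.

**Item 1.** If $u\sim v$, the only bundle of $[u,v]$ without a proper state belongs to the candidate $v$. It contains $[v,u]$ twice. If $u\not\sim v$, some bundle contains a path $u\,s\,v$. The internal bundles of this path contain exactly two states supported on a nonadjacent pair, namely $[u,v]$ and $[v,u]$. In both cases we obtain the color of $[v,u]$.

**Item 2.** Let $\xi(x,y)$ list the values of the given functions, their transposes and $A$. Then $\xi(y,x)=\xi(x,y)^*$ for a fixed involution $*$.

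Suppose the state has just one edge $xy$, and let $z$ be its third node. The candidate $x$ is complete exactly when $x,z$ are close. It then reveals $\xi(x,y)$ and $\xi(x,z)$, which adjacency tells apart. Otherwise $\xi(x,z)=0$. The same holds for $y$, and at least one of $x,y$ is complete. This gives all values up to exchanging $x$ and $y$.

Suppose the state is connected. Its internal bundles give three unordered pairs of labels. Name the nodes so that one pair consists of $a=\xi(x,y)$ and $b=\xi(x,z)$. The others are $\{\!\{a^*,\eta\}\!\}$ and $\{\!\{b^*,\eta^*\}\!\}$, where $\eta=\xi(y,z)$. A second solution $\eta'\ne\eta$ must satisfy

$$\{\!\{a^*,\eta\}\!\}=\{\!\{b^*,\eta'^*\}\!\},\qquad \{\!\{b^*,\eta^*\}\!\}=\{\!\{a^*,\eta'\}\!\}.$$

If $a\ne b$, this forces $\eta=b^*=\eta'$, a contradiction. If $a=b$, it forces $\eta'=\eta^*$, which amounts to exchanging $y$ and $z$.

**Item 3.** For states with an edge, apply item 2. Node values are included because every node of the state is close to another one. An independent state has a bundle consisting of three paths through a common neighbor. Each path reveals the label of its pair of ends and the multiset of their node labels. Together they give the multiset of all three node labels, and hence the label of the node opposite each pair. This is the profile up to reordering.

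**Item 4.** By Remark 4.1, the replacements $\{u,v,s\}$ and $[u,s]$ are states. By item 1, the colors of $[u,v]$ and $[u,s]$ give all node labels and the labels of $uv$ and $us$. Item 3 gives the multiset of the three pair labels, and so the label of $vs$.

**Item 5.** The bundles of $[u,v]$ list the colors of $[u,s]$ for all $s\sim u$ other than $v$. This gives $\sum_{s\sim u}f(u,s)$ and, with item 1, $\mu_\nu(u)$. Item 4 gives $\mu_\nu(u,v)$.

A common neighbor of a proper state $X$ is a complete candidate. For any complete candidate $s\notin X$, the edge counts of the three replacements add up to that of $X$ plus twice the number of neighbors of $s$ in $X$. Their $\nu$-sums add up to $3\nu(s)+2\sum_{x\in X}\nu(x)$. So we recognize the common neighbors and their values, which gives $\mu_\nu(X)$.

Finally, $\sum f(u,v)$ is read from the histogram, and $\sum_u\nu(u)=\sum_{u\ne v}A(u,v)\nu(u)/\mu(u)$. □

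### A.2 Proof of Lemma 4.3

The faces give the multiset of all node labels, and then the face opposite $i$ gives the label of $i$. So the node labels agree.

For a label $a$, put $D(e)=\mathbb 1[\lambda(e)=a]-\mathbb 1[\lambda'(e)=a]$. It sums to zero on every face. Adding the equations of the two faces containing $e$ and subtracting the other two gives $D(e)=D(\bar e)$, where $\bar e$ is the complementary pair. Hence, if $\lambda(e)\ne\lambda'(e)$, both labelings are constant on $\{e,\bar e\}$. Each face meets each perfect matching once, so the labels of the changed matchings are permuted. This proves item 1, and shows that zero, two or three matchings change.

Suppose two change, say $\{13,24\}$ and $\{14,23\}$. Their labels are exchanged. Since $\lambda$ records end labels, nodes $1,2$ have equal labels, and so do $3,4$. Thus both $(1\,2)$ and $(3\,4)$ are isomorphisms, and each node is fixed by one of them.

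If three change, complementary pairs always have the same multiset of end labels, so all node labels are equal. The permutations fixing $i$ induce all permutations of the three matchings, so one of them is an isomorphism. Items 2 and 3 follow. □

### A.3 Proof of Lemma 4.4

An admissible set occurs as a base state plus a complete candidate once for each of its non-isolated nodes. The edge counts of its faces give the number of these nodes. So the histogram determines how many admissible sets have a given multiset of face colors. Ordering the nodes is the same as ordering the faces, so it also determines how many ordered admissible quadruples have a given list of face colors.

For (a), group the orderings of a set by $x_1$, and for (b), group them by $x_4$. By Lemmas 4.2(3) and 4.3(2), the sum over a group depends only on the face colors and on the face opposite the chosen node.

For (c), the *type* of a quadruple is its profile together with $h(x_1x_2x_3)$ and $h'(x_1x_2x_4)$. We only consider types in which both values are nonzero. Let $n(\theta)$ count ordered admissible quadruples of type $\theta$. It suffices to determine $n(\theta)$ whenever $\theta$ has at least two edges.

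Call two types equivalent if they have the same two values and their corresponding faces have isomorphic profiles. The sum of $n$ over each class is determined. By Lemma 4.3(3), equivalent types with the same $\lambda(12)$ differ at most by $(1\,2)$, and so have equal counts.

**Step 1: $\lambda(12)\ne\lambda(34)$.** By Lemma 4.3(1), $\lambda(12)$ is constant on the class. So $n(\theta)$ is determined.

**Step 2: one of the matchings $\{13,24\}$, $\{14,23\}$ consists of two edges.** Say it is the first. Consider all quadruples of distinct nodes that agree with $\theta$ except possibly on the pair $34$. Their faces $123$ and $124$ have common neighbors, so all pairs other than $34$ are close. Since $13$ and $24$ are edges, these quadruples are admissible.

Their number is $\sum_{(x_1,x_2)}(n_3n_4-n_{34})$, summed over pairs with the prescribed labels. Here $n_3$, $n_4$ and $n_{34}$ count the nodes that qualify as $x_3$, as $x_4$, and as both. These are visible pair functions by Lemma 4.2(1, 4), so the number is determined. It is the sum of $n$ over all choices of the label of $34$. Step 1 covers all terms but at most one, so every term is determined.

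**Step 3: the remaining types.** Let $\theta'$ be equivalent to $\theta$ with $\lambda'(12)\ne\lambda(12)$. Then $\lambda$ is constant on $\{12,34\}$ and on a second matching. Since Step 2 does not apply, that matching has no edge and the third has at most one. As $\theta$ has at least two edges, $12$ and $34$ are edges. In $\theta'$ their label has moved to another matching, so Step 2 determines $n(\theta')$. Subtracting all such terms from the class sum determines $n(\theta)$. □

### A.4 Proof of Proposition 5.1

We first record three facts, which are also used for seven nodes. For $K\subseteq V(F)$, let $\hom_K(F,\cdot)$ count the homomorphisms that are injective on $K$.

**Coincidences.** Suppose $F$ still has treewidth at most three after $K$ is made a clique. By Möbius inversion over the partitions of $K$, the difference $\hom-\hom_K$ is a linear combination of homomorphism counts of smaller connected weighted patterns. Weights multiply when nodes are identified, and patterns with loops contribute zero. The others are minors of $F$ plus the clique on $K$, so they have treewidth at most three.

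By induction on the number of nodes, $\hom$ is therefore determined exactly when $\hom_K$ is. Every $K$ used below has at most four nodes, and the other nodes can be eliminated one at a time, each having at most three neighbors, which are then made a clique. So the treewidth hypothesis holds.

**Cores.** Call a set of nodes *low* if it is independent and all its nodes have degree at most three. A *core* of $F$ is an admissible four-node set that spans at least two edges and has a low complement.

A homomorphism that is injective on a core maps it to an admissible set. Each node outside the core contributes a factor $\mu_\nu$ on a node, a pair or a face. Factors on nodes and pairs can be put into the profile. If at most two faces receive factors, Lemma 4.4(b, c) applies. If $F$ is unweighted with seven nodes and three faces receive factors, Lemma 4.4(a) applies. Thus it suffices to find a core.

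**The exceptional shape.** Let $F$ be 2-connected, and let a four-node set $K$ span at least two edges and have a low complement. We claim that $K$ is a core unless it induces a path $p\,r\,q$ and an isolated node $w$, where $p,q,w$ have no common neighbor.

Indeed, consider a face $\{u,v,w\}$ with $u\sim v$, and delete the fourth node of $K$. A shortest path from $w$ to $\{u,v\}$ has its interior in an independent set, so it has length at most two. The face is thus a state. If a face is independent, all edges of $K$ meet the fourth node. Three such edges supply a common neighbor, and two give the stated shape.

**The induction.** First let $F$ have at most four nodes. We show that its count rooted at a node $u$ is a visible node function. This is clear for one node. Otherwise choose a neighbor $v$ and, if there is a third node, one such node $s$ adjacent to $u$ or $v$. A fourth node contributes a factor $\mu_\nu$.

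The sum over the images of $s$ is a visible function of the adjacent images of $u,v$. Lemma 4.2(4) handles images distinct from these two, and the other terms are products of visible functions. Summing over the image of $v$, and then of $u$, by Lemma 4.2(5) proves both the claim and this base case.

If $F$ has a cut node and at most seven nodes, one of the two parts has at most four nodes, including the cut node. We absorb that part into the weight of the cut node and obtain a smaller pattern. So assume that $F$ is 2-connected.

With five nodes, $F\ne K_5$ has a node of degree at most three. The other four nodes are connected and form a core.

With six nodes, the two end bags of a smooth decomposition give a low pair $\{x,y\}$. We may assume that its complement spans at least two edges. Otherwise the complement has two isolated nodes, both of degree two in $F$, and removing these instead leaves at least $6-4$ edges.

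It remains to treat the exceptional shape. There $w\sim x,y$, so up to renaming $p\sim x$ and $q\sim y$, and $p,q,w$ have degree two. If $r$ has degree at most three, then $\{x,p,q,y\}$ is a core. Otherwise $r\sim x,y$, and $\{x,y,r,q\}$ is a core. □

### A.5 Proof of Proposition 5.2

We need two more lemmas. A *side* on a triple $S=\{a,b,c\}$, with *center* $c$, is an edge $xx'$ attached to $S$ in one of the following ways and to nothing else.

| Type | Neighbors of $x$ in $S$ | Neighbors of $x'$ in $S$ | Light nodes |
|---|---|---|---|
| $\alpha$ | $a,b$ | $c$ | $a,b$ |
| $\beta$ | $a,c$ | $b,c$ | $a,b$ |
| $\gamma$ | $a,b,c$ | $c$ | $a,b$ |
| $\delta$ | $a,b,c$ | $a,b$ | $c$ |

Each type is symmetric in $a,b$. For a triple $X$ in the input graph and $c\in X$, let $f_c(X)$ count the ways of mapping a side of a fixed type onto $X$ with center $c$.

Call $X$ *tight* if it is connected or has a common neighbor. This is a visible property. If $X$ has one or two edges, its *apex* is the node whose degree within $X$ differs from the other two.

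**Lemma A.1.** On tight triples, $f_a+f_b+f_c$ and the value of $f$ at the apex are visible.

*Proof.* Call a function of a tight triple with a marked node *readable* if it has these two properties. Put into the profile $\mu(u)$, $\mu(u,v)$ and

$$\kappa(u,v)=\sum_{s\sim u,v}\mu(s,u,v),$$

which is visible by Lemma 4.2(4). Functions of the marked profile are readable by Lemma 4.2(3).

All pairs in $X$ are close, so every $s\notin X$ with two neighbors in $X$ is a complete candidate. By Lemma 4.3(2), its bundle and the base color give the profile of $X+s$ up to reordering $X$. They also give $\tau(s)=\mu(s,a,b)+\mu(s,a,c)+\mu(s,b,c)$. Hence the following functions of $c$ are readable:

$$\sum_{s\sim a,b}\mu(s,c),\qquad \sum_{s\sim a,b,c}\mu(s,c),\qquad \sum_{s\sim a,b}\tau(s).$$

A term with $s=c$ depends only on the marked profile and $\mu(a,b,c)$, so it is readable as well.

The first two sums are $f_c$ for types $\alpha$ and $\gamma$. For type $\beta$, the third equals $f_a+f_b+\kappa(a,b)$. So $c\mapsto f_a+f_b$ is readable. Half its total is $f_a+f_b+f_c$, and so $f_c$ is readable too.

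For type $\delta$, we have $f_c=\sum_{s\sim a,b,c}\mu(s,a,b)$, with total $\sum_{s\sim a,b,c}\tau(s)$. If $c$ is the apex, the face $\{s,a,b\}$ is singled out in the bundle by its number of edges. □

**Lemma A.2.** Let $F$ consist of $S$, any edges within $S$, and two sides on $S$. If $S$ spans at least two edges, or a side has type $\gamma$ or $\delta$, then $\hom(F,\cdot)$ is determined.

*Proof.* Let $f,g$ belong to the two side types. Put $\omega(X)=\sum_{c\in X}f_cg_c$, and let $\Omega_m$ be the sum of $\omega$ over tight triples with $m$ edges. By the hypothesis, only tight triples contribute to $\hom_S(F,\cdot)$.

By Lemma A.1, $\sum_{a\ne c}f_ag_c$ equals $-\omega$ plus a visible function. If $X$ has apex $z$ and other nodes $p,q$, then $f_zg_z$, $f_z(g_p+g_q)$ and $(f_p+f_q)g_z$ are visible. Modulo visible functions,

$$f_pg_p+f_qg_q\equiv\omega,\qquad f_pg_q+f_qg_p\equiv-\omega.$$

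Summing over the six orderings of each triple shows that $\hom_S(F,\cdot)$ is a determined parameter plus a linear combination of the $\Omega_m$. Only values $m\ge|E(F[S])|$ occur.

To find the $\Omega_m$, we use other patterns with the same side types. Suppose $\ell\in S$ is light for both sides and has at most one neighbor in $S$. Then $\ell$ and its non-neighbor in each side form a low triple. The other four nodes are connected if the two nodes of $S-\ell$ are adjacent, or if a side has type $\gamma$ or $\delta$. They then form a core, and the count is determined.

The table lists such patterns and their coefficients of $(\Omega_0,\Omega_1,\Omega_2,\Omega_3)$.

| Sides | Edges in $S$ | Coefficients |
|---|---|---|
| No $\delta$; both centers $c$; $\ell=a$ | $ac,bc$ | $(0,0,0,2)$ |
| | $ab,bc$ | $(0,0,1,2)$ |
| | $bc$ | $(0,1,1,2)$ |
| | none | $(2,2,2,2)$ |
| One $\delta$, with center $c$; other center $a$; $\ell=c$ | $ab,ac$ | $(0,0,0,-1)$ |
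| | $ab$ | $(0,0,-1,-1)$ |
| | $ac$ | $(0,-1,0,-1)$ |
| | none | $(-1,-1,-1,-1)$ |
| Two $\delta$; both centers $c$; $\ell=c$ | $ab$ | $(0,0,2,2)$ |
| | $ab,ac$ | $(0,0,1,2)$ |
| | $ac$ | $(0,1,1,2)$ |
| | none | $(2,2,2,2)$ |

If a side has type $\gamma$ or $\delta$, all four rows of the relevant block apply. They are linearly independent, so every $\Omega_m$ is determined. Otherwise the first two rows of the first block apply and determine $\Omega_2$ and $\Omega_3$, which are the only ones needed. □

Now let $F\not\cong C_7$ be connected, with seven nodes and treewidth at most three. By Appendix A.4, we may assume that it is 2-connected. An *ear on $u,v$* is an edge $xx'$ whose outside neighbors are exactly two nodes $u,v$. By 2-connectivity, we may name the nodes so that $x\sim u$ and $x'\sim v$.

**Case I: $F$ has an ear.** Let $R=\{p,q,r\}$ be the other three nodes. The number $f(u,v)$ of ways to map the ear is a sum over $s\sim u$ of $\mu(s,v)$ or $\mu(s,u,v)$, possibly multiplied by $A(s,v)$. Its restriction to close pairs is visible by Lemma 4.2(4). If $u,v$ are close in $F$, this gives two rules.

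- *Two-ear rule.* Suppose $p\sim u$, the edge $qr$ is an ear on $p,v$, and $p,v$ are close. Then $\hom_{\{u,p,v\}}(F,\cdot)$ is a sum, over ordered states containing an edge, of a product of visible pair functions. It is determined by Lemma 4.2(2).
- *Mirror rule.* Suppose an automorphism of $F-\{x,x'\}$ exchanges $u$ and $v$, the set $K=\{u,v,p,q\}$ is admissible, and $r$ has degree at most three. Reversing the ear gives a pattern $F'\cong F$. In $\hom_K(F,\cdot)+\hom_K(F',\cdot)$ the ear contributes the symmetric function $f(u,v)+f(v,u)$. So Lemma 4.4(b) applies, and $2\hom(F,\cdot)$ is determined.

*I.1: $p\not\sim q$, and $r$ is adjacent to $u$ or $v$.* Say $r\sim v$. The set $\{u,x,v,r\}$ contains two disjoint edges and has a low complement. It is a core.

*I.2: $p\not\sim q$, and $r$ is adjacent to neither.* By 2-connectivity, we may assume that $F$ contains the cycle $u\,x\,x'\,v\,q\,r\,p$. Since $F\not\cong C_7$, it has a chord among $uv$, $xv$, $x'u$, $pv$ and $qu$. Each of these makes $u,v$ close. If exactly one of $pv,qu$ is present, say $pv$, use the two-ear rule. Otherwise use the mirror rule. Its set $K$ is admissible because $up,vq$ are edges and both $u,v$ and $p,q$ are close.

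*I.3: $R$ is a triangle.* Let $u$ and $v$ have $i\le j$ neighbors in $R$. The case $i=3$ would give a $K_5$ minor.

If $i=1$, let $p\sim u$. Then $qr$ is an ear on the close pair $p,v$. If $u,v$ are close, use the two-ear rule. Otherwise $\{u,x,x'\}$ is not a triangle, and I.1 or I.2 applies to the ear $qr$.

If $i=j=2$, let $p,q\sim u$. Then $\{u,v,p,q\}$ is connected, and the mirror rule applies.

Finally let $(i,j)=(2,3)$, with $p,q\sim u$. Then $qr$ is a side of type $\delta$ on $S=\{u,v,p\}$ with center $u$. Write $g_u$ for its count. For $k\subseteq\{uv,up,vp\}$, let $H_k$ be $\hom_S$ of the pattern obtained from $F$ by replacing the edges within $S$ by $k$. We need $H_{up,vp}$ and $H_{uv,up,vp}$.

If $up\notin k$, then $H_k$ is determined by the two-ear rule on $\{u,q,v\}$. The count $H_{uv,up}$ falls under $i=j=2$. Moreover, with sums over distinct $u,v,p$,

$$H_{uv,up}-H_{uv,up,vp}=\sum f(u,v)\,g_u\,A(u,v)A(u,p)\big(1-A(v,p)\big),$$

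$$H_{vp}-H_{uv,vp}-H_{up,vp}+H_{uv,up,vp}=\sum f(u,v)\,g_u\,A(v,p)\big(1-A(u,v)\big)\big(1-A(u,p)\big).$$

In both sums, a contributing triple is tight, contains an edge and has apex $u$. It contributes $g_u\,(f(u,v)+f(u,p))$, which is visible by Lemmas A.1 and 4.2(2). The two identities therefore determine both required counts.

**Case II: $F$ has no ear.** The tree of a smooth decomposition has four nodes. If it is a star, its leaves give a low triple.

If it is a path, the intersection $S$ of the middle bags separates the other nodes into two pairs. If one pair is nonadjacent, it forms a low triple with the node private to the opposite end bag. Otherwise both pairs are sides on $S$. Indeed, each pair reaches all of $S$ because it is not an ear, each of its nodes has a neighbor in $S$, and the node private to the end bag has at most two such neighbors.

Then either Lemma A.2 applies, or both sides have type $\alpha$ or $\beta$ and $S$ spans at most one edge. In the latter case a node of $S$ is light for both sides, which again gives a low triple.

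So let $L$ be a low triple, with complement $K$. We may assume that $K$ spans at least two edges, for the following reasons.

- If $K$ is independent, any three of its nodes form a low triple. The fourth has at least two neighbors in $L$.
- Suppose $K$ has one edge $pq$ and isolated nodes $w,w'$. Let $q$ have at least as many neighbors in $L$ as $p$. Since $pq$ is not an ear, $q$ has at least two. Since $L$ meets at most nine edges, $p$ has at most two. Replace $L$ by the low triple $\{p,w,w'\}$.

Thus $K$ is a core or has the exceptional shape, with path $p\,r\,q$ and isolated node $w$. Assume the latter.

Suppose $w$ is adjacent to all of $L$. Then $p,q$ have disjoint nonempty neighborhoods in $L$. One of them, say $p$, has a unique neighbor $x\in L$, and $px$ is an ear on $r,w$. This is excluded.

Hence $L=\{x,y,z\}$ with $w\sim x,y$ and $w\not\sim z$. Since $wx$ and $wy$ are not ears, each of $x,y$ is adjacent to $r$ and to exactly one of $p,q$. If both were adjacent to $p$, then $qz$ would be an ear, and symmetrically for $q$. So we may assume $x\sim p$ and $y\sim q$. Since $px$ and $qy$ are not ears, $z\sim p,q$.

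Now $wx$ and $zq$ are sides on $\{p,r,y\}$, which spans two edges. Lemma A.2 completes the proof. □

### A.6 Proof of Theorem 5.3

**Sufficiency.** If 4-WL counts $F\not\cong C_7$, all images of $F$ are connected, have treewidth at most three and differ from $C_7$. Propositions 5.1 and 5.2 then determine $\mathrm{sub}(F,\cdot)$. For node-labeled patterns, use the indicators of the labels as weights in Proposition 5.1.

**The upper bound.** The global unordered test simulates L2GNN at every depth. Counting adjacent pairs of entries, as in Lemma 4.2(5), tells from a base color and a bundle whether $s\in\mathcal N(X)$. In the same way it tells, for each replacement, whether the removed entry is adjacent to that replacement.

Now $X\in\mathcal T^{d+1}$ exactly when $X\in\mathcal T^d$, or some replacement of $X$ lies in $\mathcal T^d$ and is adjacent to the removed entry. By induction, global colors recognize $\mathcal T^d$ and its complete candidates, so the other states and bundles can be discarded. In turn, 3-FWL simulates the global test by forgetting order. Hence 4-WL counts whatever L2GNN counts.

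**The 7-cycle.** We use the standard pair $C_{14}$ and $2C_7$. In $C_m$ with $m\ge7$, the states have four shapes up to rotation and reflection.

| Shape | Number | Complete candidates |
|---|---|---|
| $\{0,1,2\}$ | $m$ | $-1,0,1,2,3$ |
| $\{0,1,3\}$ | $2m$ | $1,2$ |
| $[0,1]$ | $2m$ | $-1,1,2$ |
| $[0,2]$ | $2m$ | $-1,1$ |

The shapes of the replacements do not depend on $m$. By induction, a color depends only on the shape. So $C_{14}$ and $2C_7$ have equal histograms, although they contain zero and two copies of $C_7$. □

### A.7 Proof of Proposition 5.4

Depth-two colors recognize $\mathcal T^1$. A proper triple belongs to it exactly when the triple is connected or some candidate makes it a connected four-node set. That candidate is complete, and a four-node set is connected exactly when at least two faces are. Similarly, $[u,v]\in\mathcal T^1$ exactly when $u\sim v$ or some bundle contains a connected triple. So depth two simulates depth one. By Theorem 5.3 and the upper bound in Appendix A.6, it remains to recover $\hom(C_7,\cdot)$.

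Let $W(u,v)$ count walks of length three, and label each pair by $(A,\mu,W)$. We have $[u,v]\in\mathcal T^2$ exactly when the distance is at most three, and its color then reveals the label. For close pairs, $W$ is an ear function. At distance three, $W(u,v)=\sum_{s\sim u}\mu(s,v)$. Every nonzero term comes from a default state $\{u,s,v\}$, in which $s,v$ is the only close nonadjacent pair.

Next, every proper depth-two state with an edge reveals its three pair labels up to reordering. For connected states this is Lemma 4.2(3). Otherwise the state is an edge $uv$ and an isolated node $w$. It lies in a connected set of at most five nodes, so $w$ is within distance three of $u$ or $v$. The candidate $u$ is complete exactly when $w$ is within distance three of $u$, and then it reveals the labels of $uv$ and $uw$. Otherwise the label of $uw$ is zero. The same holds for $v$.

For the nodes $K=\{0,1,3,4\}$ of the cycle,

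$$\hom_K(C_7,\cdot)=\sum A(x_1,x_2)\,\mu(x_2,x_3)\,A(x_3,x_4)\,W(x_4,x_1).$$

In a nonzero term, $\{x_1,x_2,x_3\}\in\mathcal T^1$ and $x_4\sim x_3$. So all faces lie in $\mathcal T^2$, and each contains an edge. The proof of Lemma 4.4(b) now recovers this sum. Coincidences are covered by Proposition 5.1. □

### A.8 Proof of Proposition 5.5

**Images of the cube $Q$.** The cube has treewidth at most three: take one bipartition class as a central bag. Identifying two nodes at distance two gives a graph with a vertex cover of size three, and all its images have such a cover.

Identifying antipodal nodes gives the wheel with rim $C_6$, whose images are cones over images of $C_6$. An image of $C_6$ with a $K_4$ minor would have to be $K_4$ with each edge used once, which its odd degrees forbid. So these cones have treewidth at most three.

Hence all images of $Q$ have treewidth at most three, and 4-WL counts $Q$. Also, no image is $C_7$.

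**The graphs.** Following [5], take nodes $(v,\sigma)$, where $v\in V(Q)$ and $\sigma$ is an even-weight vector over $\mathbb F_2$ indexed by the edges at $v$. For an edge $e$ of $Q$, the graph $G_e$ joins $(v,\sigma)$ to $(v',\sigma')$ when $v\sim v'$ and

$$\sigma(vv')+\sigma'(vv')=\mathbb 1[vv'=e].$$

The graph $G_0$ has zero on every right-hand side. To each graph add a node $o$ adjacent to all others. A *fiber* is $\{o\}$ or the set of nodes over one $v$.

All these graphs have the same domain. It consists of every proper triple, every $[u,v]$ and, for $d\geq2$, every $\{\!\{u,u,u\}\!\}$. If $e\neq e'$ meet at $v$, flipping both coordinates in the fiber of $v$ is an isomorphism $G_e\to G_{e'}$.

**Equal colors.** Let $C\subseteq V(Q)$ be the projection of a state $X$, ignoring $o$. We show by induction on the round that $X$ has the same color in $G_0$ and $G_e$ whenever $e$ has no end in $C$. Its initial colors and its candidates agree.

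Let $s$ be a candidate. Then $C$ together with the projection of $s$ is not a vertex cover of $Q$. Indeed, a cover with at most four nodes is an independent set of size four. If the projection has four nodes, then $o\notin X$, and the projection of $s$ has a neighbor in $C$. So we can choose an uncovered edge $e'$, depending only on the fiber of $s$.

The edges $e,e'$ lie in one component of $Q-C$. To see this, note that $Q$ is 3-connected, so a disconnected $Q-C$ has five nodes. A component containing an edge has at least three nodes, since every edge has four outside neighbors.

Hence there is a fiber-preserving isomorphism $\iota:G_{e'}\to G_e$ that fixes $X$. By induction, the bundle of $s$ in $G_0$ equals its bundle in $G_{e'}$, which equals that of $\iota(s)$ in $G_e$. Using one $\iota$ per fiber gives a bijection of candidates and completes the induction.

Now group the states by their projections. For each group, choose an edge avoiding the projection and move the twist to it. This shows that $G_0$ and any fixed $G_e$ have equal histograms at every depth $d\ge1$.

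**Different counts.** As in [13], fix the fiber to which each node of $Q$ is mapped, compatibly with adjacency. The corresponding homomorphisms are the solutions of a linear system over $\mathbb F_2$. The system for $G_0$ is the homogeneous version of that for $G_e$, so it has at least as many solutions. For the identity assignment the system for $G_e$ has none, since its equations add up to $0=1$.

Thus $\hom(Q,G_0)>\hom(Q,G_e)$. The proper images of $Q$ have equal counts by Propositions 5.1 and 5.2. So $\mathrm{sub}(Q,G_0)\ne\mathrm{sub}(Q,G_e)$. □

### A.9 Proof of Proposition 5.6

**The graphs.** For $\varepsilon=\pm1$, the nodes of $G^\varepsilon$ form the disjoint union of

$$U=\mathbb F_3^4,\qquad B^\varepsilon=\Big\{b\in\{\pm1\}^4:\prod_j b_j=\varepsilon\Big\},\qquad Z=\{1,2,3,4\}\times\mathbb F_3\times\mathbb F_3.$$

We call $j$ the *index* of $(j,z,o)\in Z$. There are five edge labels:

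1. $u$ is joined to $u'$ if $\prod_j(u_j-u'_j)=1$;
2. $b$ is joined to $(j,z,o)$ if $b_j=o$;
3. $u$ is joined to $(j,z,o)$ if $u_j=z+o$;
4. $u$ is joined to $(j,z,o)$ if $u_j=z$ and $o\ne0$;
5. $(j,z,0)$ is joined to $(j,z,\pm1)$.

The pattern has nodes $b,u,u'$, an edge $uu'$ with label 1, and four further nodes. Each of the four is joined to $b,u',u$ with labels 2, 3, 4 respectively.

For given $b,u,u'$, there is at most one such node of index $j$, and it exists exactly when $u'_j-u_j=b_j$. So the pattern occurs in $G^+$ and not in $G^-$. 3-FWL counts this pattern, because it can count the further nodes for each ordered triple.

For an unlabeled pair, delete the edges with label 4 and forget all labels. The nodes $u$, $b$, $(j,z,0)$ and $(j,z,\pm1)$ then have degrees $20$, $12$, $29$ and $32$. So 3-FWL recovers the labels. It also recovers the deleted edges, as the pairs of degrees $20$ and $32$ with a common neighbor of degree $29$. It therefore still separates the graphs. The following argument applies to both versions.

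**Equal colors.** Let $\Gamma$ consist of the maps that act on $u_j$, and on the entry $z$ of nodes of index $j$, by $z\mapsto\sigma_jz+t_j$, and that multiply $b_j$ and the corresponding $o$ by $\sigma_j$. Here $\sigma_j=\pm1$ and $\prod_j\sigma_j=1$. These maps are automorphisms of both graphs.

Let $\phi_j:G^\varepsilon\to G^{-\varepsilon}$ negate coordinate $j$ of every node in $B^\varepsilon$ and fix the other nodes. It preserves all labeled adjacencies that involve no node of index $j$.

We show by induction that $X$ and $\phi_jX$ have the same color whenever $X$ avoids index $j$. Match each candidate $s$ not of index $j$ with $\phi_js$. For candidates of index $j$ there are three cases.

- *$X$ has no entry in $B^\varepsilon$.* Match $s$ with itself. Each replacement avoids some index $i$ and is fixed by $\phi_i$.
- *$X$ has an entry in $B^\varepsilon$ and at most one in $U$.* Then $X$ avoids a second index $i$. Let $\gamma\in\Gamma$ reflect coordinates $i,j$, act trivially on the others, and fix the entry in $U$, if any. Put $\psi=\phi_i\gamma$.
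- *$X=\{\!\{b,u,u'\}\!\}$.* Let $\gamma\in\Gamma$ act by $z\mapsto u_i+u'_i-z$ in every coordinate $i$. It exchanges $u,u'$ and negates $b$. Let $\psi$ be $\gamma$ followed by the three maps $\phi_i$ with $i\ne j$.

In the last two cases $\psi X=\phi_jX$ as multisets, and we match $s$ with $\psi s$. Every $\phi_i$ used has an index avoided by $X+s$. So the bundles agree by induction.

Finally, map each state $X$ to $\phi_jX$, where $j$ is the least index it avoids. This is a color-preserving bijection, so the histograms agree. Together with the simulation in Appendix A.6, this proves the proposition. □

### A.10 Proof of Proposition 5.7

An embedding of $F$ maps the vertex cover to a proper state $\{a,b,c\}$. The number of ways to extend it depends only on the sizes of the seven regions formed by $\mathcal N(a),\mathcal N(b),\mathcal N(c)$ outside the triple. Inclusion–exclusion gives these sizes from $A$ and $\mu$. Lemma 4.2(3, 5) proves the first claim.

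Now let $F$ have minimum degree at least three and be counted by 4-WL. Then $F$ has no five disjoint, pairwise adjacent node sets. Otherwise, identifying one node from each component within each set would give an image with a $K_5$ minor. In particular, $F$ has no matching with ten edges, so it has a vertex cover with at most 18 nodes.

If $F$ has more than $18+4\cdot2^{18}$ nodes, five nodes outside the cover have the same neighborhood. Let $a,b,c$ be three of their neighbors. Suppose an edge $xy$ avoids $\{a,b,c\}$. At least four of the five nodes, say $z_1,\dots,z_4$, differ from $x,y$. Then

$$\{a,z_1\},\quad\{b,z_2\},\quad\{c\},\quad\{x,z_3\},\quad\{y,z_4\}$$

are pairwise adjacent, a contradiction. So $\{a,b,c\}$ is a vertex cover, and every other node is adjacent to all of it. The first claim applies. The converse is the upper bound in Appendix A.6. □

### A.11 Limitations and future work

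The results concern graph-level counts under the injectivity assumptions of [2]. We make no claim about a particular encoder, width or training procedure, and we report no experiments. Beyond seven nodes, Propositions 5.5 and 5.7 give only a partial classification. Whether Theorem 5.3 extends to node-labeled patterns with exactly seven nodes remains open.
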